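# A necessary and sufficient condition for stable sampling of graph signals via randomized local aggregations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Valsesia, Fracastoro and Magli proved that Gaussian combinations of signal values over graph neighborhoods satisfy the Restricted Isometry Property (RIP) when every node enters order $\mu^2k\log^2k\log^2n$ measurements. We replace this worst-case requirement by a condition on two explicit parameters $\omega_k,\rho_k$ of the individual neighborhoods. For every graph, sampling set, orthonormal basis and sparsity, the RIP at fixed distortion holds with probability $1-\eta$ if and only if $\omega_k+\rho_k\log(1/\eta)\lesssim1$. The two directions differ only in the constant. This holds for all $\eta\le n^{-\log\log n}$, which includes the failure probability of the original theorem, and the exponent $\log\log n$ has optimal order. As a consequence, $\log^2k\log^2n$ can be replaced by $\log n\log\log n$ when $\eta=1/n$. Moreover, for a flat basis on any graph with a dominating set $\mathcal D$, a total of $|\mathcal D|+O(k\log n\log\log n)$ measurements suffices.

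## I. Introduction

A sampling scheme on a network is most useful when each measurement needs only nearby data. Randomized local aggregation [1] achieves this by letting each selected node report a Gaussian combination of the values in its neighborhood. For a graph with $n$ nodes, the main theorem of [1] gives the RIP of order $k$ with distortion $\delta$, and failure probability $O(n^{-\log n\log^2k})$, provided that
$$g_{\min}\ge C\delta^{-2}\mu^2k\log^2k\log^2n. \tag{1}$$
Here $g_{\min}$ is the least number of measurements in which a node appears, and $\mu$ is a coherence determined by the largest sampled neighborhood and the largest entry of the basis. These extremes may occur in unrelated parts of the graph. Condition (1) can therefore lose a power of $k$, even with all its logarithms deleted.

This paper determines when the scheme works on each individual graph and basis. Theorem 1 gives a sufficient condition that contains (1). Theorem 2 shows that, at fixed distortion and at the confidence level of [1], this condition is necessary up to a constant factor. We also derive a selection rule under which the cost of covering the graph is added to the cost of sparsity, whereas (1) can multiply the two.

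Section II reviews the background and earlier results. Section III defines the measurements and the selection rule. Section IV contains the theorems and their proofs, Section V gives examples, and Section VI concludes.

### Notation

The letters $c,C$ denote positive universal constants that may change between occurrences. Logarithms are natural, $[m]=\{1,\dots,m\}$, and $n\ge16$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The columns of $U$ indexed by $S$ form $U_{|S}$, and $y_I$ is the restriction of a vector $y$ to $I$.

## II. Background

### A. Graph signal processing

For a directed graph on $[n]$, let $\bar{\mathcal N}_r$ consist of node $r$ and its in-neighbors. A set $\mathcal D$ is *dominating* if the sets $\bar{\mathcal N}_r$, $r\in\mathcal D$, cover $[n]$. A signal is written as $U\hat x$, where $U\in\mathbb C^{n\times n}$ is unitary, for instance a graph Fourier basis.

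### B. Compressed sensing

Let $1\le k\le n$, and let $\Sigma_k$ be the set of unit vectors of $\mathbb C^n$ with at most $k$ nonzero entries. The restricted isometry constant of a matrix $\Psi$ is
$$\delta_k=\sup_{\hat x\in\Sigma_k}\big|\|\Psi\hat x\|^2-1\big|.$$
If $\delta_{2k}$ is small, $\ell_1$ minimization stably recovers all $k$-sparse vectors [2]. In [1] the supremum is restricted to real signals $U\hat x$. That constant is at most ours, and the two agree when $U$ is real.

### C. Related work

Condition (1) extends the theorem of Eftekhari et al. [3] on block diagonal matrices. Both proofs use the chaos bound of Krahmer, Mendelson and Rauhut [4]. Koep et al. [5] treat group sparsity, with the same logarithms in the ordinary sparse case, and Chun and Adcock [6] give sufficient conditions for multi-sensor systems. Srinivasa et al. [7] assign unequal numbers of rows to disjoint blocks in order to sketch a fixed matrix. We know of no earlier RIP condition for this model that is sharp for every pattern and basis.

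For the different model of subsampled flat unitary matrices, Burstein, Iosevich and Krause [8] recently improved the Haviv–Regev count [9] to $k\log(2k)\log(2en/k)$ at fixed distortion. This matches the lower bound of Błasiok et al. [10]. The factor $\log n\log\log n$ occurs in Talagrand's work on selecting a proportion of characters [11]. Closest in spirit to our result is the characterization of the operator norm of a Gaussian matrix with independent entries by its rows and columns [12], [13].

Our proof borrows several ideas. Paying for corrections at all scales with one potential, as in Lemma 3, is the mechanism of [8]. Building a potential from a martingale inequality goes back to Pisier [14] and was used for mirror descent in [15]. Lemma 4 is a variant of Chevet's inequality, and related comparisons based on majorizing measures appear in [16], [17]. The example in Section V-C adapts the subspace counting of [10].

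## III. Randomized local aggregations

### A. Measurements

The sampling set is a list $\mathcal R=(r_1,\dots,r_m)$ of nodes that contains a dominating set. Repetitions are allowed. The multiplicity of node $v$ is $g_v=|\{i:v\in\bar{\mathcal N}_{r_i}\}|$.

Let $D_i$ be the diagonal matrix with entry $g_v^{-1/2}$ at each $v\in\bar{\mathcal N}_{r_i}$ and zeros elsewhere. The sampling matrix $\Phi$ of [1] has rows $\varepsilon_i^TD_i$, where the $\varepsilon_i$ are independent standard Gaussian vectors in $\mathbb R^n$. We set $\Psi=\Phi U$. Note that $\sum_iD_i^2=I$ and that at most $n$ of the $D_i$ are distinct. The parameters in (1) are
$$g_{\min}=\min_vg_v,\qquad \mu^2=\min\Big\{1,\ \max_i|\bar{\mathcal N}_{r_i}|\cdot\max_{v,j}|U_{vj}|^2\Big\}.$$
Multi-hop aggregation is the same construction on a graph with more edges, so our results also cover it.

### B. Selection of the sampling set

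The theorems below hold for any $\mathcal R$. The following choice balances the load among neighborhoods. Let $\nu_v=\max_j|U_{vj}|^2$ be the squared local coherence, as in [18], and let $\nu=\sum_v\nu_v$. Thus $\nu=1$ for a flat basis, meaning one with $|U_{vj}|^2=1/n$.

Given a dominating set $\mathcal D$, choose a probability vector $p$ on $\mathcal D$ that maximizes the concave function
$$\sum_v\nu_v\log q_v,\qquad q_v=\sum_{r\in\mathcal D:\,v\in\bar{\mathcal N}_r}p_r.$$
This is a log-optimal portfolio problem [19]. At a maximizer all $q_v$ are positive. The derivative toward the point mass at $r$ is nonpositive, so $\sum_{v\in\bar{\mathcal N}_r}\nu_v/q_v\le\nu$.

For a budget $m_0>0$, sample each $r\in\mathcal D$ exactly $\lceil m_0p_r\rceil$ times. Then $g_v\ge m_0q_v$, and hence
$$m\le|\mathcal D|+m_0,\qquad \|D_iU_{|\{j\}}\|^2\le\nu/m_0\quad\text{for all }i,j. \tag{2}$$

## IV. Theoretical analysis

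### A. Restricted Isometry Property

**Definition 1.** The *local width* and the *local peak* of order $k$ are
$$\omega_k=\max_i\max_{|S|\ge k}\frac{k\log(e|S|/k)}{|S|}\,\|D_iU_{|S}\|_F^2,\qquad \rho_k=\max_i\max_{|S|=k}\|D_iU_{|S}\|^2.$$

The local width can be computed by sorting the column norms of each $D_iU$. The local peak is the largest variance of a single measurement of a unit $k$-sparse signal, and $0<\rho_k\le\min\{1,\omega_k\}$.

**Theorem 1.** *Let $\kappa=\min\{n,1/\rho_k\}$ and $\Lambda=\omega_k+\rho_k\log n\,\log(\kappa\log n)$. Then*
$$\mathbb E\,\delta_k\le C(\sqrt\Lambda+\Lambda). \tag{3}$$
*Moreover, let $\delta,\eta\in(0,1)$ and $\ell_\delta=\log(\min\{n,1/\delta\}\log n)$. If*
$$\omega_k+\rho_k\big(\ell_\delta\log n+\log(1/\eta)\big)\le c\,\delta^2, \tag{4}$$
*then $\mathbb P(\delta_k>\delta)\le\eta$.*

The proof uses four known results.

**Lemma 1.**

(a) *(Concentration [20].) If $f$ is $L$-Lipschitz and $\xi$ is standard Gaussian, then $\mathbb Ee^{t(f(\xi)-\mathbb Ef(\xi))}\le e^{t^2L^2/2}$ for all real $t$.*

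(b) *(Smoothness of $\ell_q$ [21].) For $q\ge2$ and martingale differences $X_s$, one has $\mathbb E\|\sum_sX_s\|_q^2\le(q-1)\sum_s\mathbb E\|X_s\|_q^2$.*

(c) *(Majorizing measures [22].) Let $\phi$ map a finite set into a Euclidean space, and let $\gamma$ be standard Gaussian. There are nested partitions $\mathcal A_t$, $t\ge0$, with $|\mathcal A_0|=1$ and $|\mathcal A_t|\le2^{2^t}$, such that for every $x$,*
$$\sum_t2^{t/2}\operatorname{diam}\phi(\mathcal A_t(x))\le C\,\mathbb E\max_{x'}\langle\gamma,\phi(x')\rangle.$$
*Here $\mathcal A_t(x)$ is the cell containing $x$.*

(d) *(Transport [23].) Let $\varepsilon$ have the standard Gaussian law conditioned on a set of measure $p>0$. There is a vector $\tilde\varepsilon$ with $\mathbb E\|\varepsilon-\tilde\varepsilon\|^2\le2\log(1/p)$ whose $t$-th coordinate is a function of the first $t$ coordinates of $\varepsilon$, is standard normal, and is independent of the first $t-1$ coordinates of $\varepsilon$.*

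The vector in (d) is obtained by mapping each successive conditional law monotonically to the normal law. The bound is Talagrand's one-dimensional inequality, summed by the chain rule for relative entropy.

**Reduction to real vectors.** Put
$$\tilde U=[\operatorname{Re}U,\,-\operatorname{Im}U],\qquad A_i=D_i\tilde U,\qquad \Xi=\Phi\tilde U,$$
$$K=2k,\qquad \omega=2\omega_k,\qquad \rho=2\rho_k,\qquad h=\log n.$$
Let $T$ be the set of $K$-sparse unit vectors in $\mathbb R^{2n}$. Write $\|\theta\|_*=\max_{x\in T}\langle\theta,x\rangle$, which is the Euclidean norm of the $K$ largest entries of $\theta$ in absolute value.

Since $\tilde U\tilde U^T=I$, we have $\mathbb E\|\Xi x\|^2=\sum_i\|A_ix\|^2\le1$ on $T$. The real and imaginary parts of $\Psi\hat x$ are $\Xi(\operatorname{Re}\hat x,\operatorname{Im}\hat x)$ and $\Xi(\operatorname{Im}\hat x,-\operatorname{Re}\hat x)$. Therefore
$$\delta_k\le2Z,\qquad Z=\sup_{x\in T}\big|\|\Xi x\|^2-\mathbb E\|\Xi x\|^2\big|.$$
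Splitting a $2k$-sparse complex vector into two $k$-sparse ones gives $\|A_ix\|^2\le\rho$ on $T$. Hence every unit vector $\mathbf e\in\mathbb R^n$ satisfies
$$\|A_i^T\mathbf e\|_*^2\le\rho,\qquad\|A_i^T\mathbf e\|^2\le\min\{1,n\rho\}\le\rho\kappa. \tag{5}$$
Let $a_{ij}$ be the squared norm of column $j$ of $A_i$. A set $S\subseteq[2n]$ involves at most $\min\{|S|,n\}$ columns of $U$, and this number lies between $|S|/2$ and $|S|$. Thus
$$\sum_{j\in S}a_{ij}\le\frac{\omega|S|}{K\log(e|S|/K)}\qquad\text{whenever }|S|\ge K. \tag{6}$$

The argument has three parts. Lemma 2 bounds sums of fresh Gaussian rows that are chosen adaptively. Lemma 3 uses this to give a short description of the sizes $\|A_ix\|$. Lemma 4 uses that description to replace the actual rows by fresh ones.

**Definition 2.** Let $\mathcal B$ consist of the matrices $A_i$ and $\sqrt h\,\mathbf e\mathbf e^TA_i$, with $\|\mathbf e\|=1$. An *adaptive sum* is a finite sum $M=\sum_s\beta_sB_s^T\xi_s$ such that, for some filtration $(\mathcal F_s)$:

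- $(\beta_s,B_s)\in\mathbb R\times\mathcal B$ is $\mathcal F_{s-1}$-measurable and takes finitely many values;
- $\xi_s$ is $\mathcal F_s$-measurable, standard Gaussian in $\mathbb R^n$, and independent of $\mathcal F_{s-1}$.

Its *energy* is $Q=\sum_s\beta_s^2$, and $Q_s$ denotes the energy of the first $s$ steps.

**Lemma 2.** *There is $W=C\sqrt\Lambda$, with $W^2\ge\rho h$, such that every adaptive sum satisfies $\mathbb E\|M\|_*\le W\,\mathbb E\sqrt Q$.*

*Proof.* It suffices to prove $\mathbb E\|M\|_*\le C\sqrt\Lambda$ when $Q\le1$. Indeed, for $t\in\mathbb Z$, group the steps with $4^{t-1}<Q_s\le4^t$. The event that $s$ is the first step with $Q_s>4^{t-1}$ belongs to $\mathcal F_{s-1}$. Conditionally on it, the group is an adaptive sum of energy at most $4^t$. Summing over groups gives
$$\mathbb E\|M\|_*\le C\sqrt\Lambda\sum_t2^t\,\mathbb P(Q>4^{t-1})\le4C\sqrt\Lambda\,\mathbb E\sqrt Q.$$
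Assume therefore that $Q\le1$. By the triangle inequality we may treat the two kinds of matrices separately.

*Step 1: matrices $\sqrt h\,\mathbf e\mathbf e^TA_i$.* Each increment is $\beta_s\sqrt h$ times a standard normal variable times a vector $w=A_i^T\mathbf e$. Write $w=w'+w''$, where $w'$ keeps the $K$ largest entries in absolute value. By (5),
$$\|w'\|^2\le\rho,\qquad\|w''\|_\infty^2\le\rho/K,\qquad\|w''\|^2\le\rho\kappa.$$
For $q=2+\log\kappa$, this yields $K^{1-2/q}\|w''\|_q^2\le\rho\kappa^{2/q}\le e^2\rho$. Use $\|\cdot\|_*\le\|\cdot\|$ for the parts $w'$, and $\|\cdot\|_*\le K^{1/2-1/q}\|\cdot\|_q$ for the parts $w''$. Lemma 1(b) gives $\mathbb E\|M\|_*^2\le C\rho hq\le C\Lambda$.

From now on $B_s=A_{i_s}$.

*Step 2: a scalar inequality.* Let $X$ be a sum of conditionally centered Gaussian increments whose conditional variances add up to $V$. For $\alpha>0$ and $y\ge2$,
$$\mathbb E\big(|X|-\alpha V/2-y/\alpha\big)_+^2\le2e^{-y}\,\mathbb EV. \tag{7}$$
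To prove this, note that $\mathbb E[\cosh(\alpha X)e^{-\alpha^2V/2}]=1$. Hence
$$\mathbb E\big[(\cosh(\alpha X)-1)e^{-\alpha^2V/2}\big]\le\alpha^2\,\mathbb EV/2.$$
If $z=\alpha|X|-\alpha^2V/2-y$ is positive, then $\alpha|X|\ge2$, and so
$$z^2\le e^z\le4e^{-y}(\cosh(\alpha X)-1)e^{-\alpha^2V/2}.$$
Taking expectations proves (7).

*Step 3: truncated sums.* Let $N=1+\lfloor\log_2\log(en)\rfloor\le C\log h$. Call $b\in\mathbb R^{2n}$ a *profile* if it is the average of $N$ vectors $a_i=(a_{ij})_j$, with repetitions allowed. There are at most $n^N$ profiles, and each satisfies (6).

Define $M^b$ by keeping step $s$ in coordinate $j$ exactly when
$$\sum_{s'\le s}\beta_{s'}^2\,\frac{a_{i_{s'}j}}{a_{i_{s'}j}+Nb_j}\le\frac2N, \tag{8}$$
where $0/0=0$. This rule is predictable. We claim that
$$\mathbb E\|M^b\|_*\le C\sqrt\omega. \tag{9}$$

Put $\lambda^2=\omega/K$. By (6), the $K$ largest entries of $b$, or of any $a_i$, sum to at most $\omega$. The entry of rank $t>K$ is at most $\lambda^2/\log(et/K)$. We use the bound
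$$\|\theta\|_*\le u\sqrt K+\Big(\sum_j(|\theta_j|-u)_+^2\Big)^{1/2}\qquad(u\ge0)$$
and split the kept pairs $(s,j)$ into three classes.

(i) *Pairs with $a_{i_sj}\le Nb_j$.* By (8), their sum $X_j$ in coordinate $j$ has $V\le4b_j$. The $K$ coordinates with largest $b_j$ contribute at most $4\omega$ to $\sum_j\mathbb EX_j^2$. If $b_j$ has rank $t>K$, put $L=\log(et/K)$ and apply (7) with $\alpha=L/\lambda$ and $y=2L$. This gives
$$\mathbb E(|X_j|-4\lambda)_+^2\le8\lambda^2\big(K/(et)\big)^2.$$
These terms sum to at most $2\omega$.

(ii) *Other pairs for which $a_{i_sj}$ has rank at most $K$ in $a_{i_s}$.* Their sum has expected squared Euclidean norm at most $\omega$.

(iii) *The remaining pairs.* Give $(s,j)$ type $L\in\{1,2,4,\dots\}$ if the rank $t$ of $a_{i_sj}$ in $a_{i_s}$ satisfies $L\le\log(et/K)<2L$. There are at most $N$ types. Let $X_{jL}$ be the sum of the increments of type $L$ in coordinate $j$, and let $\tau_{jL}$ be the sum of their $\beta_s^2$. Then $X_{jL}$ has $V\le\lambda^2\tau_{jL}/L$, and
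$$\sum_L\tau_{jL}\le4/N,\qquad\sum_j\tau_{jL}\le Ke^{2L}.$$
The first bound holds because the fraction in (8) exceeds $1/2$ on these pairs. The second holds because each step has at most $Ke^{2L}$ coordinates of type $L$.

Applying (7) with $\alpha=4LN/\lambda$ and $y=4L$ gives nonnegative remainders $R_{jL}$ with
$$|X_{jL}|\le2N\lambda\tau_{jL}+\lambda/N+R_{jL},\qquad\sum_j\mathbb ER_{jL}^2\le2\omega e^{-2L}.$$
In particular, $|\sum_LX_{jL}|\le9\lambda+\sum_LR_{jL}$.

Each class thus contributes at most $C\sqrt\omega$, which proves (9).

*Step 4: concentration.* Fix $b$. Consider the finite tree of action sequences $((\beta_s,i_s))_s$ that $M$ takes with positive probability. A nonempty prefix $\pi$ determines its last action $(\beta,i)$ and the coordinate projection $\Pi$ prescribed by (8) at that step. Put $L_\pi=\beta\Pi A_i^T$.

Define $f_\pi=\|\cdot\|_*$ at the leaves. At the other vertices, set
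$$f_\pi(\theta)=\max_{\pi'\text{ child of }\pi}\mathbb Ef_{\pi'}(\theta+L_{\pi'}\xi).$$
Following the maximizing children defines an adaptive sum of energy at most one. So (9) gives $f_\emptyset(0)\le C\sqrt\omega$.

Every $f_\pi$ is 1-Lipschitz for $\|\cdot\|_*$. By (5), the map $\xi\mapsto f_\pi(\theta+L_\pi\xi)$ is $|\beta|\sqrt\rho$-Lipschitz. Let $\pi_s$ and $M_s^b$ be the prefix and truncated partial sum of the original $M$. By Lemma 1(a), for $t>0$ the process
$$\exp\big(tf_{\pi_s}(M_s^b)-t^2\rho Q_s/2\big)$$
is a supermartingale. Thus $\mathbb Ee^{t\|M^b\|_*}\le e^{Ct\sqrt\omega+t^2\rho/2}$. Summing over profiles and optimizing $t$ gives
$$\mathbb E\max_b\|M^b\|_*\le C\sqrt\omega+\sqrt{2\rho Nh}\le C\sqrt\Lambda. \tag{10}$$

*Step 5: removing the truncation.* Fix a realization of $M$ with $Q>0$. Draw indices $i^{(0)},\dots,i^{(N)}$ independently, choosing $i_s$ with weight $\beta_s^2/Q$. Let $b$ be the profile of the last $N$ indices. By exchangeability, the left side of (8) at the final step has mean
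$$Q\,\mathbb E\frac{a_{i^{(0)}j}}{a_{i^{(0)}j}+\dots+a_{i^{(N)}j}}\le\frac1{N+1}.$$
By Markov's inequality, each coordinate of $M^b$ equals that of $M$ with probability at least $1/2$. Summing squares over the $K$ largest coordinates of $M$ gives $\|M\|_*^2\le2\max_b\|M^b\|_*^2$. Now apply (10). ∎

Let $T_0\subset T$ be a union of $1/4$-nets, one for each support of size $K$, with $|T_0|\le2^{2n}9^{2n}\le e^{6n}$. Put $u_l=2^{-l}\sqrt\rho$ for $0\le l\le l_0$, where $l_0$ is chosen so that $mu_{l_0}^2\le1$.

**Lemma 3.** *One can assign labels $\sigma_0(x),\dots,\sigma_{l_0}(x)$ to each $x\in T_0$, and a set $I(\sigma)\subseteq[m]$ and a number $H(\sigma)\ge1$ to each label, with the following properties.*

(a) *The label $\sigma_l(x)$ determines $l$ and all earlier labels of $x$. The sets $I_l(x)=I(\sigma_l(x))$, some of which may be empty, partition $[m]$.*

(b) *For $i\in I_l(x)$ one has $\|A_ix\|\le6u_l$. Also $\sum_lu_l^2|I_l(x)|\le2$.*

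(c) *One has $\sum_\sigma e^{-H(\sigma)}\le1$ and $\sum_lu_l^2H(\sigma_l(x))\le CW^2$.*

*Proof.* *The potential.* Define
$$F(\theta)=\sup_M\mathbb E\big[\|\theta+M\|_*-WQ\big],$$
where the supremum runs over all adaptive sums. This function is convex and 1-Lipschitz. By Lemma 2 and $\sqrt Q-Q\le1/4$,
$$\|\theta\|_*\le F(\theta)\le\|\theta\|_*+W/4. \tag{11}$$
For $B\in\mathcal B$ and real $\beta$, it also satisfies
$$\mathbb EF(\theta+\beta B^T\xi)\le F(\theta)+W\beta^2. \tag{12}$$
To see this, approximate $\xi$ in $L^1$ by a finitely valued function $\bar\xi$ of $\xi$. Take the step $\beta B^T\xi$, and continue with an independent adaptive sum that is nearly optimal at $\theta+\beta B^T\bar\xi$. The result is an adaptive sum, and the Lipschitz property gives (12) in the limit.

*Short lists of corrections.* Fix a subgradient $z(\theta)$ of $F$ at every $\theta$. The function
$$E_\theta(w)=F(\theta+w)-F(\theta)-\langle z(\theta),w\rangle$$
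is convex, nonnegative, and zero at the origin. Let $\beta=\sqrt h\,u_l/(50W)$, and let $\mathbf e$ be a unit vector.

By (12) and Markov's inequality, $E_\theta(2\beta A_i^T\xi)\le16W\beta^2$ with probability at least $3/4$. Applying (12) to $\sqrt h\,\mathbf e\mathbf e^TA_i$, and using $\mathbb P(\langle\xi,\mathbf e\rangle\ge1)\ge1/7$, gives $E_\theta(2\beta\sqrt hA_i^T\mathbf e)\le28W\beta^2$. By convexity, with probability at least $1/4$ the vector $\zeta=\xi+\sqrt h\,\mathbf e$ satisfies
$$\langle\zeta,\mathbf e\rangle\ge\sqrt h,\qquad E_\theta(\beta A_i^T\zeta)\le25W\beta^2. \tag{13}$$
The density of $\zeta$ relative to the standard Gaussian law has second moment $e^h=n$. By Cauchy–Schwarz, the set (13) has standard Gaussian measure at least $1/(16n)$.

A list of $112n^2$ independent standard Gaussian vectors therefore misses this set with probability at most $e^{-7n}$. For each $(\theta,A_i,l)$ we can thus fix one such list that meets (13) in the direction $\mathbf e$ of every nonzero $A_i(x-z(\theta))$, $x\in T_0$.

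*Descent.* Given $x\in T_0$, start at $\theta=0$ and run stages $l=0,\dots,l_0$. In stage $l$, while some $i$ has $\|A_i(x-z(\theta))\|>u_l$, choose the corresponding $\zeta$ from the list and add $\beta A_i^T\zeta$ to $\theta$.

By (11), the quantity $F(\theta)-\langle\theta,x\rangle$ is nonnegative and starts at most $W/4$. By (13), each update changes it by at most
$$25W\beta^2-\beta\sqrt h\,u_l=-\frac{hu_l^2}{100W}.$$
So the procedure terminates, and the numbers $n_l$ of updates in the stages satisfy $h\sum_ln_lu_l^2\le25W^2$.

Record each update by its matrix $A_i$ and its position in the list, and mark the end of each stage by a special symbol. This uses an alphabet of at most $112n^3+1\le n^5$ symbols. Let $\sigma_l(x)$ be the record through stage $l$, and let $H(\sigma)$ be $6h$ times the length of $\sigma$. Then $\sum_\sigma e^{-H(\sigma)}\le\sum_{t\ge1}n^{-t}\le1$. The length of $\sigma_l(x)$ is $\sum_{l'\le l}(n_{l'}+1)$, so
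$$\sum_lu_l^2H(\sigma_l(x))\le8h\sum_lu_l^2(n_l+1)\le CW^2.$$
This proves (c).

The record $\sigma_l(x)$ determines the subgradient $z_l$ at the end of stage $l$, and $\|A_i(x-z_l)\|\le u_l$ for all $i$. For $l<l_0$, let $I_l(x)$ consist of the rows not yet assigned for which $\|A_iz_l\|\ge2u_l$. Put all remaining rows in $I_{l_0}(x)$. This gives (a).

A row of level $l\ge1$ has $\|A_ix\|\le3u_{l-1}=6u_l$, and every row has $\|A_ix\|\le u_0$. A row of level $l<l_0$ has $\|A_ix\|\ge u_l$. Together with $\sum_i\|A_ix\|^2\le1$ and $mu_{l_0}^2\le1$, this proves (b). ∎

For each label $\sigma$, let $\gamma_\sigma$ be an independent standard Gaussian vector in $\mathbb R^{I(\sigma)}$.

**Lemma 4.** *For a deterministic map $y:T_0\to\mathbb R^m$, put*
$$R(y)=\max_x\|y(x)\|,\qquad G(y)=\mathbb E\max_x\Big|\sum_lu_l\langle\gamma_{\sigma_l(x)},y(x)_{I_l(x)}\rangle\Big|.$$
*Then $\mathbb E\max_{x\in T_0}|\langle y(x),\Xi x\rangle|\le C\big(WR(y)+G(y)\big)$.*

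*Proof.* Assume $y\ne0$, and write $R=R(y)$ and $G=G(y)$. Let $X\in T_0$ be a maximizer of $|\langle y(x),\Xi x\rangle|$, chosen as a measurable function of $\varepsilon=(\varepsilon_1,\dots,\varepsilon_m)$.

*Step 1: partitions.* Let $\phi(x)\in\bigoplus_\sigma\mathbb R^{I(\sigma)}$ have block $u_ly(x)_{I_l(x)}$ at $\sigma_l(x)$ for each $l$, and zeros elsewhere. Then $G=\mathbb E\max_x|\langle\gamma,\phi(x)\rangle|$. Put $d_0=2\max_x\|\phi(x)\|\le CG$ and $d_j=2^{-j}d_0$.

Take the partitions of Lemma 1(c), and let $t_j(x)$ be the first $t$ with $\operatorname{diam}\phi(\mathcal A_t(x))\le d_j$. For each $j$, the cells $\mathcal A_{t_j(x)}(x)$ form a partition $\mathcal P_j$, and these partitions are nested. For $t\ge1$, the numbers $d_j$ with $t_j(x)=t$ sum to at most $2\operatorname{diam}\phi(\mathcal A_{t-1}(x))$. Hence $\sum_jd_j2^{t_j(x)/2}\le CG$.

Let $P_j\in\mathcal P_j$ be the cell of $X$, and write $p(P)=\mathbb P(X\in P)$. Give a cell of $\mathcal P_j$ with stopping index $t$ the weight $w=2^{-2^t-t-1}$. These weights sum to at most one, so $\mathbb E[w(P_j)/p(P_j)]\le1$. Since $\log(1/p)\le\log(1/w)+w/p$, we obtain
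$$\sum_jd_j\,\mathbb E\sqrt{\log(1/p(P_j))}\le CG. \tag{14}$$

*Step 2: approximating $y(X)$.* Define
$$s_l(x)^2=\sum_{l'\ge l}u_{l'}^2\|y(x)_{I_{l'}(x)}\|^2.$$
As $s_l(x)$ is the norm of a fixed projection of $\phi(x)$, we have $|s_l(x)-s_l(x')|\le\|\phi(x)-\phi(x')\|$.

Call level $l$ *open* in $P\in\mathcal P_j$ if $s_l(x)>d_j$ for all $x\in P$. The open levels form an initial segment, they stay open in subcells, and none is open at $j=0$. If $l$ is open in $P$, then $\sigma_l$ is constant on $P$. Otherwise two points of $P$ would have different labels at all levels $l'\ge l$, which would give $\|\phi(x)-\phi(x')\|\ge s_l(x)>d_j$.

Fix a point $x_P$ in every cell. Let $y^j$ agree with $y(x_{P_j})$ on the rows of the levels open in $P_j$, and vanish elsewhere. Consider the norm $|v|_X^2=\sum_lu_l^2\|v_{I_l(X)}\|^2$.

The open levels contribute at most $d_j$ to $|y(X)-y^j|_X$. If $l$ is the first level that is not open, the other levels contribute $s_l(X)\le2d_j$. Thus $|y(X)-y^j|_X\le3d_j$. The differences $\Delta^j=y^j-y^{j-1}$ therefore satisfy
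$$y(X)=\sum_{j\ge1}\Delta^j,\qquad|\Delta^j|_X\le9d_j. \tag{15}$$
Each $\Delta^j$ is determined by $P_j$ and supported on its open levels.

*Step 3: transport.* Order the rows as $i_1,\dots,i_m$, first by their level under $X$ and then by index. Given $P_j=P$, the initial part of this order, formed by the open levels, is deterministic. Complete that part to a fixed order of all rows.

Apply Lemma 1(d) to the law of $\varepsilon$ given $X\in P$, listing the coordinates row by row in this fixed order. Call the resulting vector $\varepsilon^j$. By Lemma 3(b), Cauchy–Schwarz, (14) and (15),
$$\mathbb E\sum_j\Big|\sum_i\Delta_i^j\langle\varepsilon_i-\varepsilon_i^j,A_iX\rangle\Big|\le54\sum_jd_j\,\mathbb E\|\varepsilon-\varepsilon^j\|\le CG. \tag{16}$$

*Step 4: regrouping.* Let $j(l)$ be the first $j$ for which $l$ is open in $P_j$, or $\infty$ if there is none. All the series involved converge absolutely by (15), and
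$$\sum_j\sum_i\Delta_i^j\langle\varepsilon_i^j,A_iX\rangle=\sum_{r\ge0}\langle M_r,X\rangle,$$
where
$$M_r=\sum_{l:\,j(l)<\infty}\ \sum_{i\in I_l(X)}\Delta_i^{j(l)+r}A_i^T\varepsilon_i^{j(l)+r}.$$

We check that each $M_r$ is an adaptive sum. Let $J_s=j(l)+r$, where $l$ is the level of row $i_s$. The sequence $J_s$ is nondecreasing. For $j\ge r$, we have $J_s\le j$ exactly when the open levels of $P_{j-r}$ contain at least $s$ rows. So for finite $j$, the event $\{J_s=j,\ P_j=P\}$ is either empty or equal to $\{X\in P\}$.

Let $\mathcal F_{s-1}$ be generated by $(J_s,P_{J_s})$ and $\varepsilon_{i_1},\dots,\varepsilon_{i_{s-1}}$, with $P_\infty=\{X\}$. Let $\mathcal F_m$ be the full $\sigma$-field. This is a filtration because the partitions are nested.

When $J_s<\infty$, the row $i_s$ and its coefficient are determined by $\mathcal F_{s-1}$. By Lemma 1(d) on the event $\{X\in P\}$, the vector $\varepsilon_{i_s}^{J_s}$ is standard Gaussian conditionally on $\mathcal F_{s-1}$, and it is determined by $\mathcal F_s$. When $J_s=\infty$, use coefficient zero and an auxiliary independent Gaussian vector, adjoined to the filtration at time $s$. All coefficients are functions of $X$, so they take finitely many values.

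By (15) and $d_{j(l)}<s_l(X)$, the energy of $M_r$ is at most
$$\sum_{l:\,j(l)<\infty}\frac{81\,d_{j(l)+r}^2}{u_l^2}\le81\cdot4^{-r}\sum_l\frac{s_l(X)^2}{u_l^2}\le108\cdot4^{-r}R^2.$$
Lemma 2 now gives $\sum_r\mathbb E|\langle M_r,X\rangle|\le\sum_r\mathbb E\|M_r\|_*\le CWR$. Adding (16) completes the proof. ∎

*Proof of Theorem 1.* Let $\Xi'$ be an independent copy of $\Xi$. Passing to the net $T_0$ costs a factor of two. The matrices $(\Xi\pm\Xi')/\sqrt2$ are again independent copies of $\Xi$, so Jensen's inequality gives
$$\mathbb EZ\le2\,\mathbb E\max_{T_0}\big|\|\Xi x\|^2-\|\Xi'x\|^2\big|=4\,\mathbb E\max_{T_0}|\langle\Xi'x,\Xi x\rangle|.$$
Condition on $\Xi'$ and apply Lemma 4 to $y(x)=\Xi'x$, for which $\mathbb ER(y)\le\sqrt{1+\mathbb EZ}$. Define $y'$ by $y'(x)_{I_l(x)}=u_l\gamma_{\sigma_l(x)}$. Then $\mathbb EG(y)=\mathbb E\max_x|\langle y'(x),\Xi'x\rangle|$. A second application of Lemma 4, now conditionally on $\gamma$, yields
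$$\mathbb EZ\le CW\sqrt{1+\mathbb EZ}+C\,\mathbb E\big[WR(y')+G(y')\big], \tag{17}$$
where $G(y')$ is computed with an independent copy $\gamma'$ of $\gamma$.

Taking maxima over the labels with $I(\sigma)\neq\emptyset$, put
$$\chi=\max_\sigma\frac{\big(\|\gamma_\sigma\|-\sqrt{|I(\sigma)|}\big)_+}{\sqrt{H(\sigma)}},\qquad\chi'=\max_\sigma\frac{|\langle\gamma'_\sigma,\gamma_\sigma\rangle|}{\|\gamma_\sigma\|\sqrt{H(\sigma)}}.$$
For $t\ge2$, both $\mathbb P(\chi>t)$ and $\mathbb P(\chi'>t\mid\gamma)$ are at most $2\sum_\sigma e^{-t^2H(\sigma)/2}\le2e^{1-t^2/2}$. Hence $\mathbb E\chi\le C$ and $\mathbb E[\chi'\mid\gamma]\le C$. By Lemma 3 and Cauchy–Schwarz,
$$R(y')\le\sqrt2+C\chi W,\qquad\Big|\sum_lu_l^2\langle\gamma'_{\sigma_l(x)},\gamma_{\sigma_l(x)}\rangle\Big|\le C\chi'WR(y').$$
The last term of (17) is therefore at most $CW(1+W)$. Since $\mathbb EZ$ is finite, it follows that $\mathbb EZ\le C(W+W^2)$. This proves (3).

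Now assume (4), with $c<1$. If $1/\delta\ge n$, then $\log(h\kappa)\le\ell_\delta$ and $\Lambda\le c\delta^2$. Otherwise $\ell_\delta=\log(h/\delta)$ and $\rho_k\le c\delta^2/(h\ell_\delta)$. Since $t\log(h/t)$ increases on $(0,1]$,
$$\rho_kh\log(h\kappa)\le\frac{c\delta^2}{\ell_\delta}\log\frac{h^2\ell_\delta}{c\delta^2}\le c\big(3+\log(1/c)\big)\delta^2.$$
In both cases, a small enough $c$ gives $\mathbb E\delta_k\le\delta/6$.

Finally, let $Y=\sup_{\Sigma_k}\big|\|\Psi\hat x\|-1\big|$, so that $Y\le\delta_k\le2Y+Y^2$. As a function of $\varepsilon$, $Y$ is $\sqrt{\rho_k}$-Lipschitz. By Lemma 1(a), with probability at least $1-\eta$,
$$Y\le\delta/6+\sqrt{2\rho_k\log(1/\eta)}\le\delta/3.$$
On this event $\delta_k\le\delta$. ∎

### B. Necessity of the condition

**Theorem 2.** *Let $0<\eta\le1/n$. If $\mathbb P(\delta_k>1)\le\eta$, then*
$$\omega_k+\rho_k\log(1/\eta)\le C.$$

*Proof.* Let $z$ be a complex linear combination of independent real standard normal variables, with $\mathbb E|z|^2=v>0$. Its real or imaginary part has variance at least $v/2$. A standard normal variable exceeds $s\ge0$ in absolute value with probability at least $\frac12e^{-s^2}$, so
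$$\mathbb P(|z|^2>t)\ge\tfrac12e^{-2t/v}. \tag{18}$$
On the event $\delta_k\le1$, every row $\psi$ of $\Psi$ satisfies $|\psi\hat x|^2\le2$ on $\Sigma_k$. Choosing a row and a vector that attain $\rho_k$ gives $\frac12e^{-4/\rho_k}\le\eta$. Hence $\rho_k\log(1/\eta)\le8$.

Next fix any row $\psi$, with index $i$. Sort the variances of its entries as $v_1\ge\dots\ge v_n$. These are the squared column norms of $D_iU$. On the event $\delta_k\le1$, any $k$ entries of $\psi$ have squared norm at most $2$.

The squared norm of the first $k$ entries is a nonnegative Gaussian quadratic form, so its second moment is at most three times its squared mean. By the Paley–Zygmund inequality, it exceeds half its mean with probability at least $1/12>\eta$. Thus $v_1+\dots+v_k\le4$, and $v_t\le4/k$ for $t\ge k$.

On the same event, at most $k-1$ entries satisfy $|\psi_j|^2>2/k$. The expected number of such entries is therefore at most $k-1+n\eta\le k$. By (18), $te^{-4/(kv_t)}\le2k$ whenever $v_t>0$. Combining the two bounds on $v_t$,
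$$v_t\le\frac C{k\log(et/k)}\qquad(t\ge k).$$
For $s\ge k$, sum over $t\le s$, splitting the range at $\sqrt{sk}$. This gives $\sum_{t\le s}v_t\le Cs/(k\log(es/k))$, that is, $\omega_k\le C$. ∎

### C. Discussion

The two theorems determine the number of sampling rounds needed. Repeating the list $\mathcal R$ a total of $t$ times divides both $\omega_k$ and $\rho_k$ by $t$. Also $\ell_\delta\le\log(e/\delta)\log\log n$. This gives the following result.

**Corollary 1.** *Fix a graph, a sampling set, a basis, $k$, and $\delta\in(0,1)$. Let $t^*$ be the least number of repetitions of $\mathcal R$ for which $\mathbb P(\delta_k>\delta)\le\eta$. If $\eta\le n^{-\log\log n}$, then*
$$c\big(1+\omega_k+\rho_k\log\tfrac1\eta\big)\le t^*\le C_\delta\big(1+\omega_k+\rho_k\log\tfrac1\eta\big),$$
*where $C_\delta=C\delta^{-2}\log(e/\delta)$. For all $\eta\le1/n$, the same holds with an extra factor $\log\log n$ on the right.*

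For $k\ge2$, the failure probability $n^{-\log n\log^2k}$ of [1] lies in the first range.

To compare with (1), note that every column of $D_iU$ has squared norm at most $\mu^2/g_{\min}$, and that $\|D_i\|^2\le1/g_{\min}$. Hence $\omega_k\le\mu^2k\log(en/k)/g_{\min}$ and $\rho_k\le\min\{\mu^2k,1\}/g_{\min}$.

**Corollary 2.** *One has $\mathbb P(\delta_k>\delta)\le\eta$ whenever*
$$g_{\min}\ge C\delta^{-2}\Big[\mu^2k\log\frac{en}k+\min\{\mu^2k,1\}\Big(\ell_\delta\log n+\log\frac1\eta\Big)\Big].$$

Since $\ell_\delta\le2\log n$, this contains the theorem of [1], with its failure probability, for all $k\ge2$. For fixed $\delta$ and $\eta=1/n$, a multiplicity of order $\mu^2k\log n\log\log n$ suffices.

For the selection rule of Section III-B, (2) gives $\rho_k\le\nu k/m_0$ and $\omega_k\le\nu k\log(en/k)/m_0$.

**Corollary 3.** *For every graph, dominating set $\mathcal D$ and basis, the rule of Section III-B achieves $\mathbb P(\delta_k>\delta)\le\eta$ with*
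$$m\le|\mathcal D|+C\delta^{-2}\nu k\big(\ell_\delta\log n+\log(1/\eta)\big).$$

Every admissible sampling set has at least as many elements as a smallest dominating set, so the first term cannot be avoided.

## V. Examples

### A. An irregular tree

Let $k\le\sqrt n/2$, and place $k+1$ hubs along a path. Attach the other nodes as leaves, at least $n/2$ to the first hub and at least one to each other hub. Let $U$ be the discrete Fourier matrix.

If a sampling set omits the first hub, then $m\ge n/2$. If it contains that hub, then $\mu^2\ge1/2$. No neighborhood contains leaves of two different hubs, so $m\ge(k+1)g_{\min}$. Any condition that requires $g_{\min}\ge c\mu^2k$ thus forces at least order $k^2$ measurements.

Corollary 3, with $\mathcal D$ the set of hubs, needs only $O(k\log n\log\log n)$ measurements at fixed $\delta$ and $\eta=1/n$.

### B. The complete graph

Here $\omega_k=k\log(en/k)/m$ and $\rho_k=1/m$. Whenever $k\log(en/k)\ge\ell_\delta\log n$, condition (4) becomes the classical Gaussian requirement
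$$m\ge C\delta^{-2}\big(k\log(en/k)+\log(1/\eta)\big).$$

### C. The factor $\log\log n$ is needed

Take the edgeless graph on $\mathbb F_2^a$, with $n=2^a$, and sample each node once. Let $U$ be the Walsh–Hadamard basis. Let $L=2^b$ be the largest power of two not exceeding $\frac12\log n\log\log n$, and put $k=n/L$. Then
$$\rho_k=\mu^2k/g_{\min}=1/L,\qquad\omega_k=\log(eL)/L.$$

**Proposition 1.** *In this example, $\mathbb P(\delta_k\ge3/4)\to1$ as $n\to\infty$.*

*Proof.* The matrix $\Phi$ is diagonal with standard normal entries. Call a node *weak* if its entry is at most $1/2$ in absolute value, which has probability $p>1/e$.

The normalized indicator of a $b$-dimensional affine subspace is $k$-sparse in $U$. If all nodes of the subspace are weak, then $\delta_k\ge3/4$. Let $X$ count such subspaces.

Let $E,E'$ be independent uniform affine subspaces of dimension $b$. The subspace $E$ contains at most $L^{j+1}$ affinely independent $(j+1)$-tuples, and each lies in $E'$ with probability at most $(L/n)^{j+1}$. Thus
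$$\frac{\mathbb EX^2}{(\mathbb EX)^2}=\mathbb E\,p^{-|E\cap E'|}\le1+\sum_{j=0}^b(L^2/n)^{j+1}e^{2^j}.$$
For large $n$ we have $b+1\ge\log\log n$, so
$$2^j\le\frac{(j+1)L}{b+1}\le\tfrac12(j+1)\log n.$$
The sum is at most $\sum_{j\ge0}(L^2/\sqrt n)^{j+1}$, which tends to zero. Hence $\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\to1$. ∎

In this example $\omega_k+\rho_k\log(1/\eta)\to0$ whenever $\log(1/\eta)=o(\log n\log\log n)$, and yet the RIP with $\delta=1/2$ fails. So the factor $\log n\log\log n$ in Theorem 1 and Corollary 2 cannot be replaced by one of smaller order.

## VI. Conclusions

At fixed distortion and failure probability at most $n^{-\log\log n}$, the local width and the local peak decide the RIP of randomized local aggregations up to constants, on every graph and in every orthonormal basis. At failure probability $1/n$ they decide it up to a factor $\log\log n$, which is unavoidable for these two parameters. The sufficient condition also yields a selection rule whose cost is additive in the size of a dominating set. The necessary condition does not track the dependence on $\delta$, and the proofs use Gaussian weights, as in [1].

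## References

[1] D. Valsesia, G. Fracastoro, and E. Magli, "Sampling of graph signals via randomized local aggregations," arXiv:1804.06182, 2018.

[2] E. J. Candès, "The restricted isometry property and its implications for compressed sensing," *C. R. Math.*, vol. 346, 2008.

[3] A. Eftekhari, H. L. Yap, C. J. Rozell, and M. B. Wakin, "The restricted isometry property for random block diagonal matrices," *Appl. Comput. Harmon. Anal.*, vol. 38, 2015.

[4] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, vol. 67, 2014.

[5] N. Koep, A. Behboodi, and R. Mathar, "The restricted isometry property of block diagonal matrices for group-sparse signal recovery," arXiv:1901.06214, 2019.

[6] I. Y. Chun and B. Adcock, "Uniform recovery from subgaussian multi-sensor measurements," arXiv:1610.05758, 2016.

[7] R. S. Srinivasa, M. A. Davenport, and J. Romberg, "Sample complexity bounds for localized sketching," in *Proc. AISTATS*, 2020.

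[8] W. Burstein, A. Iosevich, and B. Krause, "Fourier ratio and restricted isometry via entropic descent," arXiv:2609.22568, 2026.

[9] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," in *Proc. SODA*, 2016.

[10] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek, and S. Rao, "An improved lower bound for sparse reconstruction from subsampled Hadamard matrices," in *Proc. FOCS*, 2019.

[11] M. Talagrand, "Selecting a proportion of characters," *Israel J. Math.*, vol. 108, 1998.

[12] A. S. Bandeira and R. van Handel, "Sharp nonasymptotic bounds on the norm of random matrices with independent entries," *Ann. Probab.*, vol. 44, 2016.

[13] R. Latała, R. van Handel, and P. Youssef, "The dimension-free structure of nonhomogeneous random matrices," *Invent. Math.*, vol. 214, 2018.

[14] G. Pisier, "Martingales with values in uniformly convex spaces," *Israel J. Math.*, vol. 20, 1975.

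[15] N. Srebro, K. Sridharan, and A. Tewari, "On the universality of online mirror descent," in *Proc. NIPS*, 2011.

[16] A. Maurer, "A chain rule for the expected suprema of Gaussian processes," in *Proc. ALT*, 2014.

[17] W. Bednorz, R. Martynek, and R. Meller, "A Gaussian chain rule proof of the Banach space Hanson–Wright bound," arXiv:2609.23147, 2026.

[18] F. Krahmer and R. Ward, "Stable and robust sampling strategies for compressive imaging," *IEEE Trans. Image Process.*, vol. 23, 2014.

[19] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006, ch. 16.

[20] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013, ch. 5.

[21] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, 1994.

[22] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014, ch. 2.

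[23] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.
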